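# Corrupted Sensing with Sub-Gaussian Measurements and Dense Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured signal is measured by $m$ independent isotropic rows of sub-Gaussian norm $K$, and the result is hit by a structured corruption of statistical dimension $\theta m$. Known guarantees for general norms require $\theta$ to be small. We show that convex recovery tolerates every $\theta<1$. It succeeds once
$$m\gtrsim K^4\log K\cdot\frac{\ell(\theta)}{\ell(1-\theta)}\cdot\omega_f^2,\qquad \ell(x)=\frac{x}{\log(e/x)},$$
where $\omega_f$ is the Gaussian width of the signal cone. For $K^{-2+\varepsilon}\le\theta<1$, this bound is optimal in all parameters up to a constant depending only on $\varepsilon$. The main tool is a Gordon-type min–max inequality for sub-Gaussian rows, proved by conditioning on one random bit per row.

## I. Introduction

In corrupted sensing one observes
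$$y=\Phi x^\star+v^\star+z,\tag{1}$$
where $x^\star\in\mathbb R^n\setminus\{0\}$ is a structured signal, $v^\star\in\mathbb R^m$ is a structured corruption, and $\|z\|_2\le\delta$. The pair $(x^\star,v^\star)$ is fixed before the matrix $\Phi$ is drawn. Given norms $f$ and $g$ that encode the two structures, the standard estimators are
$$\min f(x)\quad\text{s.t.}\quad g(v)\le g(v^\star),\ \ \|y-\Phi x-v\|_2\le\delta,\tag{2}$$
$$\min g(v)\quad\text{s.t.}\quad f(x)\le f(x^\star),\ \ \|y-\Phi x-v\|_2\le\delta,\tag{3}$$
$$\min f(x)+\lambda g(v)\quad\text{s.t.}\quad \|y-\Phi x-v\|_2\le\delta.\tag{4}$$

Let $\omega_f$ be the Gaussian width of the signal's tangent cone and $D_g$ the statistical dimension of the corruption's tangent cone. For Gaussian $\Phi$, procedures (2) and (3) have a phase transition at $m\approx\omega_f^2+D_g$ [3]–[6]. Chen and Liu [1], [2] considered the wider model in which
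$$A=\sqrt m\,\Phi\ \text{ has independent, centered, isotropic rows with }\|A_i\|_{\psi_2}\le K.\tag{5}$$
They proved that $m\ge CK^4\omega_f^2+CK^4D_g$ measurements suffice, up to lower-order terms.

The two factors $CK^4$ look alike but play different roles. The first is an oversampling ratio. The second limits the scope of the result: the corruption lives in $\mathbb R^m$, so the bound says nothing once $D_g/m$ exceeds $1/(CK^4)$. This suggests a question. *If the corruption occupies a given fraction $\theta$ of the measurement space, how many sub-Gaussian measurements does the signal need?*

Put
$$\ell(x)=\frac{x}{\log(e/x)},\qquad \Lambda(\theta)=\frac{\ell(\theta)}{\ell(1-\theta)}.$$
Our answer has three parts.

1. We prove a min–max inequality for arbitrary index sets under (5), with Rademacher width in place of Gaussian width (Theorem 1).

2. We show that $m\ge C_\varepsilon K^4\log K\,\Lambda(\theta)(\omega_f+2)^2$ suffices when $D_g\le\theta m$ and $K^{-2+\varepsilon}\le\theta<1$ (Theorem 2). In particular, it suffices that
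$$m\ \ge\ D_g+CK^4\log K\cdot d\log(2+m/d),\qquad d=(\omega_f+2)^2.\tag{6}$$
The corruption thus enters with coefficient one, as it does for Gaussian matrices. Theorem 3 gives a guarantee for (4) with an explicit $\lambda$.

3. We show that the factor $K^4\log K\,\Lambda(\theta)$ cannot be improved, even for matrices with i.i.d. entries (Theorem 4).

Recovery from dense corruption was known for the $\ell_1$ norm [7], [8], including with sub-Gaussian rows [9]. The closest general result is due to Jeong, Li, Plan and Yılmaz. Applied to a projector, [10, Theorem 1.1] handles corruption confined to a known *subspace* when $m-D_g\gtrsim K^2\log K\,\omega_f^2$. Theorem 4 shows that this formula does not extend to convex cones: at $\theta=1/2$ a further factor $K^2$ is needed. The universality laws of [11] do not cover (1), since their demixing model multiplies both components by random matrices.

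Theorem 1 is a counterpart of Gordon's inequality [12]. The non-Gaussian versions known to us assume independent entries together with a cotype condition [13] or an $\ell_p$ norm [14], or treat functionals that are sums over the rows [15]. Our proof borrows three ideas: comparison with random signs by conditioning [16], dithered one-bit quantization [17], and generic chaining started at an intermediate level [18].

## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. We write $\mathbb B^m$ for the Euclidean unit ball and $\circ$ for the entrywise product.

The *tangent cone* of $f$ at $x^\star$ is $\mathcal T_f=\{a: f(x^\star+sa)\le f(x^\star)\text{ for some }s>0\}$. The cone $\mathcal T_g$ is defined likewise at $v^\star$.

A bounded set $U$ has *support function* $\sigma_U(w)=\sup_{u\in U}\langle u,w\rangle$ and radius $\operatorname{rad}(U)=\sup_{u\in U}\|u\|_2$. With $\xi$ a standard Gaussian vector, its *Gaussian width*, *Gaussian complexity* and *Gaussian squared distance* are
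$$\omega(U)=\mathbb E\sigma_U(\xi),\qquad \gamma(U)=\mathbb E\sup_{u\in U}|\langle u,\xi\rangle|,\qquad \eta^2(U)=\mathbb E\operatorname{dist}^2(\xi,U).$$
One has $\gamma(U)\le2\omega(U)+\|u\|_2$ for any $u\in U$.

The *Rademacher width* is $\beta(U)=\mathbb E\sigma_U(Z)$, where $Z$ has independent uniform signs. The map $v\mapsto\mathbb E\sigma_U(Z\circ v)$ is convex and even in each coordinate, so
$$\min_i|v_i|\cdot\beta(U)\le\mathbb E\sigma_U(Z\circ v)\le\|v\|_\infty\,\beta(U).\tag{7}$$

The *statistical dimension* of a closed convex cone $\mathcal C\subset\mathbb R^m$ is $D(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}\xi\|_2^2$. With $\mathcal C^\circ$ the polar cone, we have [19]
$$\operatorname{dist}(w,\mathcal C)=\|\Pi_{\mathcal C^\circ}w\|_2=\sigma_{\mathcal C^\circ\cap\mathbb B^m}(w),\qquad D(\mathcal C)+D(\mathcal C^\circ)=m,$$
and $D(\mathcal C)-1\le\omega^2(\mathcal C\cap\mathbb B^m)\le D(\mathcal C)$. We set $\omega_f=\omega(\mathcal T_f\cap\mathbb S^{n-1})$ and $D_g=D(\overline{\mathcal T_g})$.

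The *sub-Gaussian norm* is $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$. For a vector, it is the largest such norm of a marginal along a unit direction. Isotropy forces $K\ge(\log2)^{-1/2}>1.2$. Centering increases this norm by at most a constant factor, and independent centered variables satisfy $\|\sum X_i\|_{\psi_2}^2\le C\sum\|X_i\|_{\psi_2}^2$ [20].

For $q\le1/2$, a *standardized $q$-bit* is $Z=(Y-q)/\sqrt{q(1-q)}$ with $Y\sim\mathrm{Bernoulli}(q)$. Direct calculation gives
$$\|Z\|_{\psi_2}^2\le\frac{8}{q\log(e/q)}.\tag{8}$$

We use the following published results.

**Proposition 1** (Talagrand; see [16], [18], [20]). *Let $T\subset\mathbb B^n$ and $s\ge1$.*

*(a) There are sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ such that $\sum_{k\ge0}2^{k/2}\operatorname{dist}(a,T_k)\le C\gamma(T)$ for all $a\in T$.*

*(b) If $w$ is a centered random vector with $\|w\|_{\psi_2}\le L$, then $\sup_{a\in T}|\langle w,a\rangle|\le CL[\gamma(T)+s]$ with probability at least $1-e^{-s^2}$.*

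*(c) If $F$ is convex and $L$-Lipschitz and $Z$ has independent uniform signs, then $|F(Z)-\mathbb EF(Z)|\le CLs$ with probability at least $1-e^{-s^2}$.*

**Proposition 2** ([10, Corollary 1.2]). *Under (5), for $T\subset\mathbb S^{n-1}$ and $t\ge0$, with probability at least $1-3e^{-t^2}$,*
$$\sup_{a\in T}\big|\|Aa\|_2-\sqrt m\big|\le CK\sqrt{\log K}\,[\omega(T)+t].$$

We also need some elementary estimates.

- For $\tau\ge0$, $\mathbb E(|\xi_1|-\tau)_+^2\le e^{-\tau^2/2}$.
- The sum of the $k$ largest of $|\xi_1|,\dots,|\xi_n|$ has mean of order $k\sqrt{\log(en/k)}$, and the same holds for the positive parts. The upper bound is a union bound. The lower bound follows by taking maxima over $k$ disjoint blocks.
- The functions $\ell(x)$ and $x\log(e/x)$ increase on $(0,1]$. If $M\ge4$, $0<x\le M^{-2}$ and $q=M\ell(x)$, then $q\le\sqrt x\le1/4$, and hence
$$q\log(e/q)\ge Mx/2.\tag{9}$$

## III. Main Results

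Throughout, $B=K\sqrt{2\log(8K^2)}$. Then $B\ge\max\{2,K\}$, and $B$ is of order $K\sqrt{\log K}$.

### A. A Min–Max Inequality for Sub-Gaussian Rows

For Gaussian $A$, Gordon's inequality bounds $\inf_{a\in T}\sigma_U(Aa)$ from below by roughly $\omega(U)-\omega(T)$. Our first result is a substitute that holds under (5).

**Theorem 1** (Min–Max Inequality). *Assume (5). Let $T\subset\mathbb S^{n-1}$ and $U\subset\mathbb B^m$ be nonempty, and let $t\ge1$. With probability at least $1-e^{-t^2}$,*
$$\inf_{a\in T}\ \sup_{u\in U}\ \langle u,Aa\rangle\ \ge\ \frac{c\,\beta(U)}{K\sqrt{\log K}}-CK[\gamma(T)+t].$$

The proof chooses $u$ after seeing only one random bit from each row. The bit must correlate with the row in a prescribed direction and leave the row sub-Gaussian after conditioning. The next lemma constructs such a bit.

**Lemma 1.** *Let $r$ be a centered isotropic vector with $\|r\|_{\psi_2}\le K$, and let $a_0\in\mathbb S^{n-1}$. Let $N\ge2$ be an integer and $B^{-2+2/N}\le q\le1/2$. Put*
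$$\rho=\frac1{2B\sqrt q},\qquad \nu=\frac1{16N}.$$
*On an enlarged probability space, $r=Z\mu+\tilde r$, where:*

*(i) $Z$ or $-Z$ is a standardized $q'$-bit for some $q'\in[q,1/2]$;*

*(ii) $\mu$ is deterministic, $\|\mu\|_2\le\rho$ and $\langle\mu,a_0\rangle\ge\nu\rho$;*

*(iii) given $Z$, the vector $\tilde r$ is centered and has sub-Gaussian norm at most $C\sqrt N K$.*

*Proof.* Choose a sign $\varsigma$ such that $X=\varsigma\langle r,a_0\rangle$ has $\mathbb EX_+^2\ge1/2$. Since $\mathbb EX^4\le2K^4$, the Cauchy–Schwarz inequality gives
$$\mathbb EX^2\mathbf 1_{X>B}\le2K^2e^{-B^2/(2K^2)}=1/4.$$
Hence $\mathbb EX^2\mathbf 1_{1/4<X\le B}\ge3/16$.

Put $\kappa=B\sqrt q\ge B^{1/N}$. The intervals $(B\kappa^{-j-1},B\kappa^{-j}]$ with $0\le j<3N$ cover $(1/4,B]$. So for some $L\le B$, the event $E=\{L/\kappa<X\le L\}$ satisfies $\mathbb EX^2\mathbf 1_E\ge\nu$. Define
$$q'=\min\{1/2,\kappa^2/L^2\}\ge q,\qquad \phi=\rho\sqrt{q'(1-q')}\,X\mathbf 1_E.$$
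Then $0\le\phi\le1/2$. If $q'<1/2$, we use $X\le\kappa X^2/L$ on $E$ to get
$$\mathbb E\phi\le\frac{\kappa}{2L^2}=\frac{q'}{2\kappa}.\tag{10}$$
In either case $\mathbb E\phi\le q'$, so $P=q'+\phi-\mathbb E\phi$ lies in $[0,1]$.

Given $r$, draw $Y\sim\mathrm{Bernoulli}(P)$, and set $Z=\varsigma(Y-q')/\sqrt{q'(1-q')}$. This gives (i).

The pair $1,Z$ is an orthonormal basis for the functions of $Y$. Therefore $\mathbb E[r\mid Z]=Z\mu$, where
$$\mu=\mathbb E[Zr]=\varsigma\rho\,\mathbb E[X\mathbf 1_E\,r].$$
Isotropy gives $\|\mu\|_2\le\rho$, and $\langle\mu,a_0\rangle=\rho\,\mathbb EX^2\mathbf 1_E\ge\nu\rho$. This is (ii).

The two conditional laws of $r$ have densities $P/q'$ and $(1-P)/(1-q')$ with respect to its original law. The second density is at most $2$, and so is the first if $q'=1/2$. Otherwise $P/q'\le1+\phi/q'$ with $\phi/q'\le B^2$, and (10) yields
$$\mathbb E(\phi/q')^{1+1/(2N)}\le B^{1/N}/\kappa\le1.$$
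Both densities thus have $L^{1+1/(2N)}$ norm at most $2$. By Hölder's inequality, for every unit vector $w$,
$$\mathbb E\Big[\exp\frac{\langle r,w\rangle^2}{(2N+1)K^2}\ \Big|\ Z\Big]\le4.$$
Conditional centering gives (iii). ∎

*Proof of Theorem 1.* By continuity and monotone limits, we may assume that $T$ is finite and $U$ is compact.

*Step 1: reduction to the bits.* We carry out this step for any $N,q$ allowed in Lemma 1, since it will be used again.

Take $T_k$ from Proposition 1(a), and call its bound $\Gamma=C\gamma(T)$, with $C\ge1$. Let $\pi_ka$ be a nearest point to $a$ in $T_k$, and put $\Delta_ka=\pi_ka-\pi_{k+1}a$. Let $k_0$ be the least integer such that
$$s:=2^{k_0/2}\ge\max\{8\Gamma/\nu,\ t\}.$$
Then $s\le CN[\gamma(T)+t]$ and $|T_{k_0}|\le2^{s^2}$. For every $a\in T$,
$$\sum_{k\ge k_0}2^{k/2}\|\Delta_ka\|_2\le2\Gamma,\qquad \sum_{k\ge k_0}\|\Delta_ka\|_2\le\nu/4.\tag{11}$$

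Fix $a_0\in T_{k_0}$ and apply Lemma 1 independently to each row. This gives
$$Aa=Z\circ(Ma)+Ra,$$
where $Z$ has independent coordinates and $M$ is a deterministic matrix with
$$(Ma_0)_i\ge\nu\rho\ \text{ for all } i,\qquad \|Mw\|_\infty\le\rho\|w\|_2\ \text{ for all } w.\tag{12}$$

Put $H(v)=\sigma_U(Z\circ v)$, and let $u_0=u_0(Z)\in U$ attain $H(Ma_0)$. Given $Z$, the rows of $R$ are independent and centered. So $R^Tu_0$ has conditional sub-Gaussian norm at most $C\sqrt NK$. We bound $\sigma_U(Aa)$ from below by $\langle u_0,Aa\rangle$ and apply Proposition 1(b) conditionally. Outside an event of probability $e^{-3s^2}$,
$$\sigma_U(Aa)\ge H(Ma_0)-H(M(a_0-a))-C\sqrt NKs\qquad\text{for all }a\in T.\tag{13}$$

We will use (13) for those $a$ with $\pi_{k_0}a=a_0$, after discarding two more events of probability at most $e^{-3s^2}$ each. The union bound over $a_0$ then costs
$$3\cdot2^{s^2}e^{-3s^2}\le e^{-t^2}.\tag{14}$$

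*Step 2: fair bits.* Take $N=2$ and $q=1/2$. Then $Z$ has independent uniform signs and $\rho=1/(\sqrt2B)$. As a function of $Z$, the quantity $H(v)$ is convex and $\|v\|_\infty$-Lipschitz. By (7), (12) and Proposition 1(c), outside an event of probability $e^{-3s^2}$,
$$H(Ma_0)\ge\rho[\nu\beta(U)-Cs].$$

At level $k$, the vector $\Delta_ka$ takes at most $2^{3\cdot2^k}$ values. Apply Proposition 1(c) to each of them with failure probability $e^{-6\cdot2^k}$. Outside an event of total probability $e^{-3s^2}$,
$$H(M\Delta_ka)\le\rho\|\Delta_ka\|_2\,[\beta(U)+C2^{k/2}]\qquad\text{for all }k\ge k_0,\ a\in T.$$
If $\pi_{k_0}a=a_0$, then $a_0-a=\sum_{k\ge k_0}\Delta_ka$, a finite sum. Since $H$ is subadditive, (11) gives
$$H(M(a_0-a))\le\rho[\nu\beta(U)/4+C\Gamma].$$

Now (13) yields $\sigma_U(Aa)\ge\frac34\nu\rho\,\beta(U)-CKs$, and (14) finishes the proof. ∎

### B. Recovery via Constrained Optimization

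Our second result shows that on the order of $K^4\log K\,\Lambda(\theta)\,\omega_f^2$ measurements give stable recovery by (2) and (3).

**Theorem 2** (Constrained Recovery). *Assume (5). Let $\varepsilon\in(0,1]$, $t\ge1$ and $K^{-2+\varepsilon}\le\theta<1$. Suppose that $D_g\le\theta m$ and*
$$m\ge C_\varepsilon K^4\log K\cdot\Lambda(\theta)\,(\omega_f+t)^2.\tag{15}$$
*Then, with probability at least $1-4e^{-t^2}$, every solution of (2) or (3) satisfies*
$$\|\hat x-x^\star\|_2+\|\hat v-v^\star\|_2\le C_\varepsilon K\sqrt{\Lambda(\theta)\log K}\ \delta.$$

*Proof.* Write $\Lambda=\Lambda(\theta)$. The range of $\theta$ gives
$$\Lambda\ge\ell(\theta)\ge\frac{K^{-2+\varepsilon}}{\log(eK^2)}\ge c_\varepsilon K^{-2+\varepsilon/2}.\tag{16}$$

The true pair is feasible. Hence $a=\hat x-x^\star$ lies in $\mathcal T_f$, $b=\hat v-v^\star$ lies in $\mathcal T_g$, and $\|\Phi a+b\|_2\le2\delta$. In particular,
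$$\operatorname{dist}(-Aa,\overline{\mathcal T_g})\le2\delta\sqrt m.$$
Lemma 2 below, applied to $-A$ and $T=\mathcal T_f\cap\mathbb S^{n-1}$, gives $\|a\|_2\le C_\varepsilon B\sqrt\Lambda\,\delta$.

By (15), (16) and Proposition 2, $\|\Phi a\|_2\le2\|a\|_2$ on all of $\mathcal T_f$ with probability at least $1-3e^{-t^2}$. So $\|b\|_2\le2\delta+2\|a\|_2$. Finally, $B\sqrt\Lambda\ge c_\varepsilon$ by (16). ∎

It remains to show that the image of the signal cone stays away from the corruption cone.

**Lemma 2.** *Let $A,\varepsilon,t,\theta$ be as in Theorem 2, and write $\Lambda=\Lambda(\theta)$. Let $T\subset\mathbb S^{n-1}$, and let $\mathcal C\subset\mathbb R^m$ be a closed convex cone with $D(\mathcal C)\le\theta m$. If*
$$m\ge C_\varepsilon K^2B^2\Lambda\,[\gamma(T)+t]^2,\tag{17}$$
*then, with probability at least $1-e^{-t^2}$,*
$$\inf_{a\in T}\operatorname{dist}(Aa,\mathcal C)\ge\frac{c_\varepsilon}{B}\sqrt{m/\Lambda}.$$

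*Proof.* Put $U=\mathcal C^\circ\cap\mathbb B^m$, so that $\sigma_U=\operatorname{dist}(\cdot,\mathcal C)$. Put $N=\lceil4/\varepsilon\rceil$. We first choose $C_1\ge4$ large in terms of $\varepsilon$, and then the constant in (17) large in terms of $\varepsilon$ and $C_1$.

*Case 1: $\theta>C_1^{-2}$.* Here $m\ell(1-\theta)=m\ell(\theta)/\Lambda\ge c_\varepsilon m/\Lambda$. So (17) implies $(1-\theta)m\ge2$, and therefore $\omega^2(U)\ge(1-\theta)m/2$.

Clip the coordinates of $\xi$ at $\pm\tau$. Apply (7) to the clipped vector, conditionally on its magnitudes, and bound the remainder by its Euclidean norm. This gives
$$\omega(U)\le\tau\beta(U)+\sqrt m\,e^{-\tau^2/4}.$$
With $\tau^2=2\log(8/(1-\theta))$, the last term is at most $\omega(U)/2$. Hence
$$\beta(U)\ge c\sqrt{m\,\ell(1-\theta)}\ge c_\varepsilon\sqrt{m/\Lambda}.$$
Theorem 1 and (17) give the claim.

*Case 2: $\theta\le C_1^{-2}$.* We use biased bits, which make $\rho$ larger. Take $q=C_1\ell(\theta)$, so that $q\le1/4$ and $q\le C_1\Lambda$. By (16),
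$$q\ge K^{-2+\varepsilon/2}\ge B^{-2+2/N}.$$
Thus Step 1 of the proof of Theorem 1 applies, again with $T$ finite. Since $KBq\ge1$, condition (17) gives
$$qm\ge (C_\varepsilon/C_1)[\gamma(T)+t]^2.$$
We may therefore assume that $qm/s^2$ exceeds any required constant depending on $\varepsilon$.

Fix $a_0\in T_{k_0}$. Let $Y_i\sim\mathrm{Bernoulli}(q_i)$ be the bit underlying $Z_i$, where $q\le q_i\le1/2$. Then $Z_i^2\ge Y_i/(2q_i)$. The variables $qY_i/q_i$ lie in $[0,1]$ and have mean $q$. By the Chernoff bound, $\|Z\|_2\ge\sqrt m/2$ outside an event of probability $e^{-qm/8}\le e^{-3s^2}$.

By (8) and (12), the vector $w=Z\circ Ma_0$ has sub-Gaussian norm at most $C\rho/\sqrt{q\log(e/q)}$. Also $\gamma(\mathcal C\cap\mathbb B^m)\le2\sqrt{\theta m}$. By Proposition 1(b) and (9), outside an event of probability $e^{-3s^2}$,
$$\|\Pi_{\mathcal C}w\|_2\le C\rho\,\frac{\sqrt{\theta m}+s}{\sqrt{q\log(e/q)}}\le C\rho\sqrt m\Big(\sqrt{2/C_1}+\frac{s}{\sqrt{qm}}\Big)\le\frac{\nu\rho\sqrt m}{8}.$$

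Now let $\pi_{k_0}a=a_0$. By (11) and (12),
$$H(Ma_0)\ge\nu\rho\|Z\|_2-\|\Pi_{\mathcal C}w\|_2,\qquad H(M(a_0-a))\le\nu\rho\|Z\|_2/4.$$
Substituting in (13) gives
$$\operatorname{dist}(Aa,\mathcal C)\ge\frac{\nu\rho\sqrt m}{4}-C\sqrt NKs\ge\frac{\nu}{8B}\sqrt{\frac m{C_1\Lambda}}-C\sqrt NKs.$$
By (17), the subtracted term is at most half of the first. The probability bound is (14). ∎

To obtain (6), apply Theorem 2 with $\varepsilon=1$, $t=2$ and $\theta=\max\{D_g/m,1/K\}$. If $\theta=1/K$, then $\Lambda\le C$. Otherwise (6) gives $1-\theta\ge d/m$, so $\Lambda\le\log(em/d)/(1-\theta)$. In both cases (6) implies (15).

### C. Recovery via Partially Penalized Optimization

Our third result treats (4). It is stated directly in terms of Rademacher width, which avoids the logarithm in (6) for familiar norms.

**Theorem 3** (Partially Penalized Recovery). *Assume (5). Let $S\subset\partial g(v^\star)$ have radius $r>0$. Let $\lambda_1>0$ and $\zeta\ge1$ satisfy $\zeta^2\ge\eta^2(\lambda_1\partial f(x^\star))$. Suppose that*
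$$\beta^2(S)/r^2\ge CK^4\log K\cdot\zeta^2,$$
*and take $\lambda=c_0\sqrt m/(K\lambda_1r)$, where $c_0$ is a suitable absolute constant. Then, with probability at least $1-2e^{-\zeta^2}$, every solution of (4) satisfies*
$$\|\hat x-x^\star\|_2\le\frac{C\delta\sqrt m}{K\zeta}.$$
*In particular, both $x^\star$ and $v^\star$ are recovered exactly when $\delta=0$.*

*Proof.* Put $F(a)=\lambda_1\sigma_{\partial f(x^\star)}(a)$ and $G(a)=\sigma_{S/r}(-Aa)$. For every $a$ and $\xi$,
$$\langle\xi,a\rangle\le\|a\|_2\operatorname{dist}(\xi,\lambda_1\partial f(x^\star))+F(a).$$
Taking expectations gives $F(a)\ge-\zeta\|a\|_2$. The same inequality shows that $T=\{a\in\mathbb B^n:F(a)\le\zeta\}$ has $\gamma(T)\le4\zeta$.

We claim that, with the stated probability,
$$F(a)+(c_0/K)\,G(a)\ge\zeta\|a\|_2/2\qquad\text{for all }a.\tag{18}$$

First suppose $F(a)>\zeta\|a\|_2$, so that $\zeta a/F(a)\in T$. Fix $u\in S/r$ and apply Proposition 1(b) to $A^Tu$ with $s=\zeta$. It gives $G(a)\ge-CKF(a)$ for all such $a$. This proves (18) for them if $c_0$ is small.

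Next suppose $F(a)\le\zeta\|a\|_2$. Theorem 1 on $T\cap\mathbb S^{n-1}$, with $t=\zeta$, gives $G(a)\ge2K\zeta\|a\|_2/c_0$ for all such $a$. Again (18) follows.

Finally, let $a=\hat x-x^\star$ and $b=\hat v-v^\star$. Optimality and $\|\Phi a+b\|_2\le2\delta$ give
$$0\ge F(a)+\lambda_1\lambda\,\sigma_S(b)\ge\zeta\|a\|_2/2-2\delta\lambda_1\lambda r,$$
which is the required bound. ∎

As a first example, let $g$ be the $\ell_1$ norm, let $v^\star$ have $j$ zero entries, and take $S=\partial g(v^\star)$. Then $\beta^2(S)/r^2=j^2/m$.

As a second, let $g$ be the nuclear norm on square matrices of side $\sqrt m$, and let $v^\star$ have corank $j$. For $S=\partial g(v^\star)$ we have $r^2=\sqrt m$ and $\beta(S)=\mathbb E\|Q\|_*$, where $Q$ is a $j\times j$ compression of a random sign matrix. The Kahane–Khintchine inequality gives $\mathbb E\|Q\|_F\ge cj$, and comparison with a Gaussian matrix gives $\mathbb E\|Q\|_{\rm op}\le C\sqrt j$. Since $(\mathbb E\|Q\|_F)^2\le\mathbb E\|Q\|_*\,\mathbb E\|Q\|_{\rm op}$, we get $\beta^2(S)/r^2\ge cj^3/\sqrt m$. So the rank of the corruption may be any fixed fraction below one of full rank, with no condition on its singular vectors.

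### D. Failure of Recovery Below the Bound

Our last result shows that (15) is sharp.

**Theorem 4** (Matching Lower Bound). *Let $K\ge2$, $d\ge C$, $3/m\le\theta<1$ and $n\ge C[m/\ell(\theta)+K^2\log K]$. Suppose that*
$$m\le cK^4\log K\cdot\Lambda(\theta)\,d.$$
*Then there are norms $f,g$, a pair $(x^\star,v^\star)$ with $\omega_f^2\le d$ and $D_g\le\theta m$, and a matrix with i.i.d. entries satisfying (5), with the following property. For $\delta=0$, with probability at least $0.95$, the true pair solves none of (2), (3) and (4), whatever the value of $\lambda>0$.*

*Proof.* Write $x=(x_1,x')$ and $v=(v_1,v')$. Take $x^\star$ and $v^\star$ to be the first basis vectors of their spaces.

*Step 1: the matrix.* Let the entries of $A$ be independent standardized $p$-bits, with $p=\min\{1/2,C_0/(K^2\log K)\}$. For large $C_0$, condition (5) holds. This follows from (8) when $p<1/2$, while a vector of uniform signs has sub-Gaussian norm at most $\sqrt{8/3}<2$.

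The entries take the values $\alpha=\sqrt{(1-p)/p}\ge1$ and $-1/\alpha$, where $\alpha^2$ is of order $K^2\log K$. Put $X=(A_{21},\dots,A_{m1})$.

*Step 2: the corruption norm.* For a convex body $S\subset\mathbb R^{m-1}$ containing $0$, define the norm
$$g(v)=\max_{u\in S}|v_1+\langle u,v'\rangle|.$$
For small $b$ we have $g(v^\star+b)=1+b_1+\sigma_S(b')$. Thus $\mathcal T_g^\circ$ is the cone generated by $\{1\}\times S$. We choose $S$ so that
$$D_g\le\theta m,\qquad \operatorname{rad}^2(S)\le\frac C{\ell(\theta)},\qquad \mathbb E\sigma_S(X)\le1+\frac C\alpha\sqrt{m/\Lambda(\theta)}.\tag{19}$$
Let $C_2\ge4$ be a large absolute constant.

Suppose first that $1-\theta\le C_2^{-2}$. Put $k=\lceil C_2m\,\ell(1-\theta)\rceil\le m-1$ and
$$S=\{u\le0:\ \|u\|_\infty\le1/\sqrt k,\ \|u\|_1\le\sqrt k\}\subset\mathbb B^{m-1}.$$
By (9),
$$m-D_g\ge\omega^2(S)/2\ge ck\log\frac{e(m-1)}k\ge(1-\theta)m.$$
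Every $X_i$ is at least $-1/\alpha$, so $\sigma_S(X)\le\sqrt k/\alpha$. Since $\ell(1-\theta)\le1/\Lambda(\theta)$, this proves (19).

Suppose next that $1-\theta>C_2^{-2}$. Put $\tau^2=2\log(3/\theta)$, $w^2=3\tau^2/(\theta m)$ and $S=[-w,w]^{m-1}$. The polar cone contains $\{\tau/w\}\times[-\tau,\tau]^{m-1}$, so
$$D_g\le1+\tau^2/w^2+me^{-\tau^2/2}\le\theta m.$$
Also $\operatorname{rad}^2(S)\le mw^2\le C/\ell(\theta)$ and $\mathbb E\sigma_S(X)\le2wm/\alpha$. Since $\ell(1-\theta)\ge c$ here, (19) holds again.

*Step 3: the signal norm.* Put $j=\lfloor p(n-1)/2\rfloor\ge pn/4$ and $L=c_1\sqrt{d/\log K}$. Define
$$f(x)=|x_1|+L^{-1}\max\{\|x'\|_1,\ j\|x'\|_\infty\}.$$
A unit vector $a\in\mathcal T_f$ has $\|a'\|_1\le L$ and $\|a'\|_\infty\le L/j$. Hence, for a small absolute constant $c_1$,
$$\omega_f\le1+CL\sqrt{\log(en/j)}\le1+CL\sqrt{\log K}\le\sqrt d.$$

*Step 4: a common descent direction.* By Chebyshev's inequality, with probability at least $0.99$, at least $j$ of the entries $A_{12},\dots,A_{1n}$ equal $\alpha$. On this event, let $a'$ equal $L/(2j)$ at the first $j$ such positions and zero elsewhere. Off the event, put $a'=0$. Set $a=(-1,a')$ and $b=-Aa$. The norm $f$ strictly decreases from $x^\star$ in the direction $a$.

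Let $A''$ be $A$ without its first row and first column. On the event above,
$$b_1+\sigma_S(b')\le-\frac{\alpha L}2+W,\qquad W=|A_{11}|+\sigma_S(X)+\operatorname{rad}(S)\,\|A''a'\|_2\ge0.$$
The vector $a'$ is independent of $A''$, so $\mathbb E\|A''a'\|_2^2\le mL^2/(4j)$. Using (19) and $\alpha^2j\ge n/8$, we obtain
$$\frac{\mathbb EW}{\alpha L}\le\frac C{K\sqrt d}+C\sqrt{\frac{m}{K^4\log K\,\Lambda(\theta)\,d}}+C\sqrt{\frac m{n\,\ell(\theta)}}\le\frac1{50}.$$
The last inequality holds by the hypotheses.

By Markov's inequality, $W<\alpha L/2$ with probability at least $0.96$. So with probability at least $0.95$, the norm $g$ strictly decreases from $v^\star$ in the direction $b$. A small step along $(a,b/\sqrt m)$ then leaves $y$ unchanged and lowers both norms. ∎

For fixed $K$ and $\theta$, the construction allows $n$ proportional to $m$. A Gaussian matrix recovers the same pair with high probability by (2) or (3) once $(1-\theta)m\ge Cd$, by Gordon's inequality. The additional cost is therefore caused by the law of the matrix.

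## IV. Conclusion

We have determined the worst-case number of sub-Gaussian measurements that the constrained procedures need when the corruption occupies a fraction $\theta\in[K^{-2+\varepsilon},1)$ of the measurement space. Of the two factors $K^4$ in the bound of Chen and Liu, the one on the corruption can be replaced by $1$. The one on the signal must then grow to $K^4\log K$, with a further logarithm as $\theta\to1$.

Two limitations remain. For $\theta<K^{-2+\varepsilon}$, Theorem 2 gives the signal factor $C_\varepsilon K^{2+\varepsilon}$, which we do not claim is sharp. Also, the norms in Theorem 4 were designed to be extremal, and particular norms may admit a better dependence on $K$.
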